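\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{\mathrm{E}}
\def\eps{\varepsilon}
\def\Mh{\widehat{M}}
\def\Hh{\widehat{H}}
\def\Ah{\widehat{A}}
\def\err{\mathrm{err}}
\def\score{\mathrm{score}}

\title{CUR Algorithm Below the Rank Barrier: The Sample Complexity of Smooth and Piecewise Low Rank Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A CUR algorithm that builds a rank-$r$ approximation of an $n\times n$ matrix reads at least $nr$ entries. We show that this cost can be avoided for a broad class of full rank matrices, and we determine the true cost. Let $M_{ij}=f(x_i,y_j)$, where $f$ is an unknown function with $s$ derivatives and $x_i,y_j$ are unknown, arbitrary points of $[0,1]^k$. Root mean square error $\eps$ requires rank of order $\eps^{-k/s}$ in general. We prove that, up to powers of $\ln(1/\eps)$,
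\[
n\,\eps^{-2k/(2s+k)}+\eps^{-2k/s}+\eps^{-2}
\]
observed entries are necessary and sufficient, whenever this number is below $n^2$. The algorithm samples rows, columns and entries adaptively, needs no incoherence, and runs in time $n\cdot\mathrm{poly}(1/\eps)$. The result follows from matching upper and lower bounds for piecewise low rank matrices, which also cover noisy observations. Under an incoherence condition, uniformly sampled rows and columns and one small block of extra entries give the same cost per row.
\end{abstract}

\section{Introduction}

Large data matrices often record how two kinds of objects interact: users and items, genes and individuals, or pairs of points under a kernel. A common description of such data is $M_{ij}=f(x_i,y_j)$, with hidden features $x_i,y_j$ and an unknown smooth function $f$. These matrices usually have full rank. Their singular values decay, however, and this is a standard explanation for the success of low rank approximation~\cite{UT19}. If $f$ has $s$ derivatives and the features have $k$ coordinates, rank $O(\eps^{-k/s})$ suffices for error $\eps$ per entry.

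CUR algorithms obtain low rank approximations from actual rows and columns~\cite{GTZ97,DMM08}. Xu, Jin and Zhou~\cite{XJZ14} adapted them to partially observed matrices. Their algorithm CUR$+$ uses a few random rows, a few random columns and some further random entries. They asked whether fewer entries suffice in the full rank case, and suggested adaptive sampling as a next step. Behind both points is a basic question: \emph{how many entries of a full rank matrix must be observed in order to approximate it?}

For smooth matrices there have been two answers. One is to compute a low rank approximation from rows and columns, which costs at least of order $\eps^{-k/s}$ entries per row. The other is to fit a block model to uniformly sampled entries~\cite{GLZ15,GLMZ16}, which costs about $\eps^{-2}$ entries per row and takes exponential time.

In this work we show that the optimal cost per row is $\eps^{-2k/(2s+k)}$, which is polynomially smaller than both for every $s$ and $k$. The rank enters the sample complexity only through an additive term that does not depend on $n$. Our algorithm, \textbf{Coded CUR}, rests on two observations. First, most rows are close to a combination of a few sampled rows, so such a row is described by logarithmically many bits. These bits can be found from about $B^2/\eps^2$ of its entries, if every entry is already known to within $B$. Second, a coarse CUR approximation supplies this knowledge for about $B^{-k/s}$ entries per row. Balancing the two costs gives the exponent. We prove that no algorithm does better, however it samples and however long it runs.

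Section~\ref{sec:related} reviews related work. Section~\ref{sec:main} presents the algorithm and its guarantees, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Related Work}\label{sec:related}

\paragraph{CUR matrix decomposition} CUR and cross approximation go back to~\cite{GTZ97,Beb00}, and relative error bounds to~\cite{DMM08}. Methods that do not read the whole matrix are analyzed in~\cite{CD13,XJZ14,KS14,CY24} under incoherence conditions, and in~\cite{MW17} for positive semidefinite matrices. All of them use at least of order $nr$ entries for rank $r$. For full rank matrices, the bound in~\cite{XJZ14} uses $d$ rows, $d$ columns and of order $n^2/d^2$ further entries. That bound is in spectral norm. We work in Frobenius norm, with a different structural assumption.

\paragraph{Matrix completion} For exactly low rank matrices, nearly optimal algorithms and optimal sample sizes are known~\cite{KLLST23,Har26}. Matrices whose columns lie in several subspaces are completed in~\cite{EBN12}, under incoherence and separation conditions. In~\cite{XZWSS21}, nuclear norm completion is shown to be nearly minimax for noisy matrices whose rows lie on a smooth manifold. Our improvement uses structure in both rows and columns.

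\paragraph{Latent variable models} The model $f(x_i,y_j)$ has mostly been studied with uniform sampling and noise of constant size. Minimax rates are given in~\cite{GLZ15,GLMZ16}. Singular value thresholding~\cite{Cha15,Xu18} and nearest neighbors~\cite{LSSY17} are efficient but slower to converge, and~\cite{LG23} gives evidence of a computational barrier. To our knowledge, the optimal number of entries was not known for exact or accurate observations.

\paragraph{Techniques} Several of our tools are borrowed. The exponent $s/k+1/2$ is that of Monte Carlo integration with a control variate~\cite{Bak59}, and our coarse approximation plays the same role. We also use sparse self-representation~\cite{EV13}, the determinant argument for barycentric spanners~\cite{AK08}, sample compression~\cite{LW86}, and successive sampling~\cite{MP04}. Our first hard instance resembles those used for clustering with queries~\cite{BCPV19}.

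\section{Coded CUR for Partially Observed Matrices}\label{sec:main}

Let $M\in[-1,1]^{n\times n}$. For a matrix or a vector, $\|\cdot\|$ denotes the \emph{root mean square} of its entries, so that $\|M\|=\|M\|_F/n$, and $\|\cdot\|_\infty$ denotes the largest absolute entry. A query to $(i,j)$ returns $M_{ij}+\xi$, where $|\xi|\le\sigma$ and $\xi$ has mean zero given the past and the query. The level $\sigma\in[0,1]$ is known, and an entry may be queried repeatedly. The case $\sigma=0$ is the usual setting of CUR algorithms. An algorithm is \emph{passive} if its queries do not depend on the answers.

Fix an integer $q\ge1$. A partition of the rows of $M$ into groups is \emph{$\delta$-flat} if the submatrix of each group is within $\delta$, in every entry, of a matrix of rank at most $q$. We call the rows of that matrix \emph{approximants}. A \emph{profile} is a nonincreasing function $K:(0,1]\to\{1,2,\ldots\}$. The class $\mathcal M(K)$ of \emph{piecewise low rank} matrices consists of all $M$ such that, for every $\delta$, both $M$ and $M^\top$ have a $\delta$-flat partition into at most $K(\delta)$ groups. The algorithm knows $q$ and $K$, but not the partitions.

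\subsection{Coded CUR Algorithm}

Let $\eps\in(0,1/2]$, and set
\[
r=K(\eps),\qquad \ell=\lceil C_0\ln(r/\eps)\rceil,\qquad D=\ell r,\qquad \Lambda=2q+1,\qquad \gamma=5\Lambda^2,
\]
where $C_0$ is a large constant depending on $q$. Note that $M$ is within $\eps$ of a matrix of rank at most $qr$. A \emph{code} on a list of vectors is a coefficient vector with at most $q$ nonzero entries, each in $[-2,2]$. It is a \emph{grid code} if its entries are multiples of $\eps$.

\paragraph{Step 1: coarse approximation} Call a level $a\in\{1/2,1/4,\ldots\}$ \emph{admissible} if $a\ge\sigma$ and $K(a)\le a^2/\eps^2$. Let $B$ be the smallest admissible level, or $B=1$ if there is none. The admissible levels are then $1/2,1/4,\ldots,B$, and $B\ge\eps$. For each of them, start with empty sets $I$ of rows and $J$ of columns. A row or column is read in full when it joins its set.
\begin{itemize}
\item[(a)] For every row $i$, find a code $w_i$ on the rows $I$ that reproduces row $i$ on the columns $J$ to within $2\Lambda a$ in each entry, using the recorded values. If some row has no such code, add it to $I$ and repeat (a).
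\item[(b)] Let row $i$ of $L^a$ be the combination of the recorded rows $I$ with coefficients $w_i$. Query $\lceil\ell a^2/\eps^2\rceil$ fresh uniformly random entries. If some answer differs from $L^a$ by more than $4\Lambda^2a$, add the column of one such entry to $J$ and return to (a). Otherwise keep $L^a$ and stop.
\end{itemize}
The levels are merged entry by entry. Put $Z^1=0$. For each admissible $a$, let $Z^a_{ij}$ be the point of $[Z^{2a}_{ij}-2\gamma a,\ Z^{2a}_{ij}+2\gamma a]$ nearest to $L^a_{ij}$. Put $Z=Z^B$. Let $\Pi$ be the map that clips a value at position $(i,j)$ to the interval $[Z_{ij}-\gamma B,\ Z_{ij}+\gamma B]$.

\paragraph{Step 2: decoding} The routine $\textsc{Decode}(A,\textsc{Read})$ estimates a matrix $A$ with $n$ rows, formed from columns of $M$ or from columns of $M^\top$, with repetitions allowed. Positions of $A$ inherit $Z$ and $\Pi$. The subroutine $\textsc{Read}$ takes a list of $D$ rows of $A$ and returns estimates of them. Initially the active set $R$ contains all rows. The following round is repeated $\lceil2\log_2(1/\eps)\rceil$ times, or until $R$ is empty.
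\begin{itemize}
\item[(a)] Draw $D$ rows independently and uniformly from $R$. They form a matrix $H$. Obtain its estimate $\Hh$ from $\textsc{Read}$.
\item[(b)] For each $\theta\in\{\eps,2\eps,4\eps,\ldots\}$ with $\theta\le2\gamma B$, draw $d_\theta=\lceil\ell\theta^2/\eps^2\rceil$ columns of $A$ independently and uniformly. For each drawn column $j$ and each $i\in R$, let $Y_{ij}$ be the average of $\max(1,\lceil\ell\sigma^2/\theta^2\rceil)$ queries to $A_{ij}$.
\item[(c)] For $i\in R$ and a grid code $w$ on the $D$ rows, let $\widehat p_{i,\theta}(w)$ be the fraction of the columns drawn for $\theta$ at which $|\Pi(Y_{ij})-\Pi((w^\top\Hh)_j)|>2\theta$. Both values are clipped at position $(i,j)$. Choose $\widehat w_i$ to minimize
\[
\score_i(w)=\sum_\theta\theta^2\,\widehat p_{i,\theta}(w).
\]
\item[(d)] Remove from $R$ the $\lceil|R|/2\rceil$ rows with the smallest values of $\score_i(\widehat w_i)$. For each of them output $\Ah_i=\Pi(\widehat w_i^\top\Hh)$.
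\end{itemize}
Rows that are still active at the end are estimated by $Z$.

\paragraph{Step 3: nesting} To estimate a list of $D$ columns of $M$, apply $\textsc{Decode}$ to the $n\times D$ matrix that they form. In this \emph{inner call}, $\textsc{Read}$ averages $\max(1,\lceil\sigma^2/\eps^2\rceil)$ queries to each entry of the requested $D\times D$ block. The output $\Mh$ is the transpose of the result of one \emph{outer call} of $\textsc{Decode}$ on $M^\top$, in which $\textsc{Read}$ is the inner call.

Thus, as in CUR, the matrix is expressed through about $r$ of its columns, and these through about $r$ of its rows. The saving comes from decoding these columns from the small intersection, instead of reading them all.

\subsection{Guarantee for Coded CUR}

We begin with smooth matrices. For $s>0$ and an integer $k\ge1$, let $\mathcal H(s,k)$ consist of all matrices $M_{ij}=f(x_i,y_j)$ with arbitrary $x_i,y_j\in[0,1]^k$ and $\|f\|_{C^s}\le1$. This means that the partial derivatives of $f$ of order at most $\lceil s\rceil-1$ are bounded by $1$, and that those of order $\lceil s\rceil-1$ are H\"older continuous with exponent $s+1-\lceil s\rceil$ and constant $1$.

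\begin{thm}\label{thm:smooth} (\textbf{Smooth Matrix Approximation})
Let
\[
N_{s,k}(\eps)=n\left(\eps^{-2k/(2s+k)}+\frac{\sigma^2}{\eps^2}\right)+\eps^{-2k/s}\left(1+\frac{\sigma^2}{\eps^2}\right)+\eps^{-2}.
\]
There are $c,C>0$, depending only on $s$ and $k$, such that the following holds for $\eps\le c$. With suitable parameters, Coded CUR achieves $\E\|\Mh-M\|^2\le\eps^2$ for every $M\in\mathcal H(s,k)$, using at most $N_{s,k}(\eps)\ln^C(1/\eps)$ queries and $n\eps^{-C}$ operations. Every algorithm with this error guarantee needs at least $c\min(N_{s,k}(\eps),n^2)$ queries.
\end{thm}

\begin{table}[t]
\caption{Observed entries for $\mathcal H(s,k)$ with $\sigma=0$ and large $n$, up to logarithmic factors. The two lower bounds follow from Theorem~\ref{thm:lower}.}\label{tbl}
\begin{center}
\begin{tabular}{l|ccc}
\hline
Method & Coded CUR & CUR with fully read columns & Any passive method\\
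\# Observations & $n\eps^{-2k/(2s+k)}$ & $\ge n\eps^{-k/s}$ & $\ge n\eps^{-2}$\\
\hline
\end{tabular}
\end{center}
\end{table}

\paragraph{Remark} Table~\ref{tbl} compares the leading terms. With $d$ exact entries per row and large $n$, Coded CUR has error about $d^{-s/k-1/2}$. The best rank-$d$ approximation, computed from the \emph{full} matrix, can have error of order $d^{-s/k}$. For example, take a Lipschitz function of points in the plane and $\eps=n^{-1/3}$. About $n^{4/3}$ entries are necessary and sufficient, while both other columns of the table require $n^{5/3}$.

\medskip
We now turn to general profiles. Define $\kappa(a)=\min(K(a),a^2/\eps^2)$ and
\begin{equation}\label{eqn:N}
N(\eps)=\sup_{\eps\le a\le1}\left(n+\frac{a^2}{\eps^2}\right)\kappa(a)+\frac{n\sigma^2}{\eps^2}+r^2\left(1+\frac{\sigma^2}{\eps^2}\right).
\end{equation}

\begin{thm}\label{thm:upper} (\textbf{Piecewise Low Rank Approximation})
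For every profile $K$ and every $M\in\mathcal M(K)$, Coded CUR makes at most $C\ell^4N(\eps)$ queries and satisfies
\[
\E\|\Mh-M\|^2\le C\ell^3\eps^2,
\]
where $C$ depends only on $q$. It takes at most $n(r/\eps)^{C}$ operations, after which any entry of $\Mh$ is available in $C\ell$ operations.
\end{thm}

Every term of (\ref{eqn:N}) is necessary, for every profile.

\begin{thm}\label{thm:lower} (\textbf{Lower Bounds})
There is a universal $c>0$ such that the following hold for every $q$, $K$ and $\eps\in(0,1/2]$.
\begin{itemize}
\item[(i)] Any algorithm with at most $c\min(N(\eps),n^2)$ queries has $\E\|\Mh-M\|^2\ge c\eps^2$ for some $M\in\mathcal M(K)$ and some noise of level $\sigma$.
\item[(ii)] The same is true of any passive algorithm with at most $c\min(n/\eps^2,n^2)$ queries, even if $\sigma=0$.
\item[(iii)] Some $M\in\mathcal M(K)$ has $\|M-X\|^2\ge c\eps^2$ for all $X$ of rank at most $\min(r,n)/4$.
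\end{itemize}
For $K(\delta)=\lceil\delta^{-k/s}\rceil$, these statements also hold with $\mathcal H(s,k)$ in place of $\mathcal M(K)$, and with $c$ depending on $s$ and $k$.
\end{thm}

If $K(\delta/2)=O(K(\delta))$, then $\ell=O(\ln(1/\eps))$ and $N(\eps/2)=O(N(\eps))$. For every such profile, Theorems~\ref{thm:upper} and~\ref{thm:lower} identify $N(\eps)$ as the sample complexity up to powers of $\ln(1/\eps)$, for small $\eps$ with $N(\eps)\le n^2$. No factor $\ln n$ appears.

When $\sigma=1$ and $k=1$, Theorem~\ref{thm:smooth} gives $n\eps^{-2}+\eps^{-2-2/s}$. Up to logarithms, this is the sample size known for exponential-time estimators under uniform sampling~\cite{GLZ15,GLMZ16,Xu18}. There is no conflict with~\cite{LG23}, because we choose our queries and may repeat them.

By Theorem~\ref{thm:lower}(ii), adaptivity is essential in general. It is not needed when the pieces are incoherent, in the sense that~\cite{XJZ14} assumes for the whole matrix. Say that $M$ is \emph{$\mu$-incoherent at scale $\delta$} if the $\delta$-flat partitions of $M$ and $M^\top$ can be chosen so that every group $G$ has two properties:
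\begin{itemize}
\item $n/(\mu K(\delta))\le|G|\le\mu n/K(\delta)$;
\item the column space of its matrix of approximants has an orthonormal basis whose rows have squared Euclidean length at most $\mu/|G|$.
\end{itemize}

\begin{thm}\label{thm:passive} (\textbf{Passive Sampling})
Let $\max(\eps,\sigma)\le B\le1$, and let $M\in\mathcal M(K)$ be $\mu$-incoherent at scales $B$ and $\eps$. A passive version of Coded CUR, which queries only uniformly sampled rows and columns and one $D\times D$ block, achieves $\E\|\Mh-M\|^2\le C\ell^2\eps^2$ with at most
\[
C\ell^3\left[n\left(K(B)+\frac{B^2}{\eps^2}\right)+r^2\left(1+\frac{\sigma^2}{\eps^2}\right)\right]
\]
queries. Here $C$ and $C_0$ depend only on $q$ and $\mu$.
\end{thm}

For smooth matrices, the condition holds with high probability if the points are drawn independently from densities bounded above and below, and $n\ge C\ell r$.

\section{Conclusion}\label{sec:conclusion}

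We have determined, up to logarithmic factors, how many entries are needed to approximate a smooth or piecewise low rank matrix. The cost per row is set by a balance between a coarse approximation and a sampling variance, and it can be polynomially smaller than the rank. The results are theoretical, and three questions remain. The search for codes takes time exponential in $q$, and a convex replacement would make the method more practical. Our noisy bounds use repeated queries, so they do not cover a single noisy copy of each entry. Finally, the exact logarithmic factors are open.

\appendix
\section{Appendix}

We first state the concentration inequalities that we need, and then prove Theorems~\ref{thm:upper}, \ref{thm:lower}, \ref{thm:smooth} and~\ref{thm:passive} in this order. Unless stated otherwise, $C$ depends only on $q$ and may change from line to line. The constant $C_0$ is chosen so large that each failure probability below of the form $C(\ell r/\eps)^{C}e^{-\ell/C}$ is at most $\eps^2$.

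\subsection{Supporting Theorems}

\begin{thm}\label{thm:scalar} (Chernoff and Azuma inequalities)
(i) Suppose an event of probability $p$ has frequency $\widehat p$ in $d$ independent trials. With probability at least $1-2e^{-u}$, we have $p\le2\widehat p+8u/d$ and $\widehat p\le2p+8u/d$.
(ii) The average of $m$ answers to the same query has mean squared error at most $\sigma^2/m$. It is within $\theta$ of the entry with probability at least $1-2e^{-m\theta^2/(2\sigma^2)}$.
\end{thm}

\begin{thm}\label{thm:matrix} (Matrix Chernoff inequality~\cite{Tro12})
Let $X_t$ be independent positive semidefinite $p\times p$ matrices with $\lambda_{\max}(X_t)\le b$ and $\lambda_{\min}(\sum_t\E X_t)\ge m$. Then $\lambda_{\min}(\sum_tX_t)\ge m/2$ with probability at least $1-pe^{-m/(8b)}$.
\end{thm}

\subsection{Proof of Theorem~\ref{thm:upper}}

We show that Step 1 is cheap and that $\Pi(M)$ is close to $M$. We then show that $\textsc{Decode}$ recovers $\Pi(A)$.

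\subsubsection{The coarse approximation}

\begin{lemma}\label{lem:novel}
Let $\delta\in(0,1]$, and let $v_1,\ldots,v_T\in[-1,1]^n$ be within $\delta$, in $\|\cdot\|_\infty$, of a subspace $V$ of dimension $p\le q$. Suppose that no $v_t$ has a code $w$ on $v_1,\ldots,v_{t-1}$ with $\|v_t-\sum_{h<t}w_hv_h\|_\infty\le\Lambda\delta$. Then $T\le q\log_2(2/\delta)$.
\end{lemma}

\begin{proof}
Choose $u_t\in V$ with $\|u_t-v_t\|_\infty\le\delta$, so that $\|u_t\|_\infty\le2$. Among $p$-tuples of vectors of $V$ with $\|\cdot\|_\infty=1$, choose $e_1,\ldots,e_p$ with the largest absolute determinant. Normalize the determinant on $V$ so that this value is $1$. Then $|\det(z_1,\ldots,z_p)|\le\prod_h\|z_h\|_\infty$ for all $z_h\in V$.

We maintain a basis of $V$, starting from $\delta e_1,\ldots,\delta e_p$. At time $t$, expand $u_t$ in the current basis. Suppose all coefficients lie in $[-2,2]$. Delete the terms $\delta e_h$ and replace each $u_h$ by $v_h$. This gives a code for $v_t$ with error at most $\delta+2q\delta$, contrary to the assumption. Hence some coefficient exceeds $2$ in absolute value. Exchanging that basis vector for $u_t$ more than doubles the absolute determinant. The latter starts at $\delta^p$ and never exceeds $2^p$.
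\end{proof}

\begin{lemma}\label{lem:coarse}
Step 1 makes at most $C\ell^3N(\eps)$ queries. Moreover,
\[
\E\|M-\Pi(M)\|^2\le C\ell\eps^2\qquad\text{and}\qquad nB^2/\eps^2\le4N(\eps).
\]
\end{lemma}

\begin{proof}
Fix an admissible level $a$, and put $T=qK(a)\log_2(2/a)$. Recall that $\sigma\le a$, and that the absolute values of the entries of a code sum to at most $\Lambda-1$.

\emph{Number of rows.} Suppose that row $i$ of $M$ has a code on the true rows $I$ with error at most $\Lambda a$ in every entry. On recorded values this code has error at most $\Lambda a+\Lambda\sigma\le2\Lambda a$, so row $i$ is not added in (a). Applying Lemma~\ref{lem:novel} to the added rows in each group of an $a$-flat partition gives $|I|\le T$.

\emph{Number of columns.} Consider an entry $(i,j)$ in (b). Let $b^\top M$ be row $i$ of $M$ minus the combination of the true rows $I$ with coefficients $w_i$. Then $\sum_h|b_h|\le\Lambda$, and by (a) the entries of $b^\top M$ in the columns $J$ are at most $3\Lambda a$ in absolute value. Suppose that column $j$ has a code on the true columns $J$ with error at most $\Lambda a$ in every entry. Then $|(b^\top M)_j|\le\Lambda^2a+3\Lambda(\Lambda-1)a$, and therefore
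\begin{equation}\label{eqn:witness}
|M_{ij}-L^a_{ij}|+\sigma\le|(b^\top M)_j|+\Lambda\sigma\le4\Lambda^2a.
\end{equation}
So such a column is not added in (b). Lemma~\ref{lem:novel} gives $|J|\le T$.

The level thus costs at most $2nT+(T+1)\lceil\ell a^2/\eps^2\rceil$ queries. This is at most $C\ell^2N(\eps)$, since $K(a)=\kappa(a)$. There are at most $\ell$ levels, which proves the query bound.

\emph{Error.} Call an entry \emph{wrong at level $a$} if $|M_{ij}-L^a_{ij}|>\gamma a$. Querying a wrong entry in (b) always prevents stopping. If more than a fraction $\eps^2/a^2$ of the entries are wrong, an execution of (b) misses them all with probability at most $e^{-\ell}$. There are at most $T+1$ executions. For the final $L^a$, the expected fraction of wrong entries is therefore at most $\eps^2/a^2+(T+1)e^{-\ell}\le2\eps^2/a^2$.

Fix an entry. If it is not wrong at any level $a'\ge a$, then $|M_{ij}-Z^a_{ij}|\le\gamma a$. This follows by induction from $|M_{ij}-Z^1_{ij}|\le1$: the interval defining $Z^a_{ij}$ contains $M_{ij}$, so clipping $L^a_{ij}$ to it cannot increase the error. In particular, $\Pi(M)_{ij}=M_{ij}$ if the entry is never wrong. Otherwise let $a$ be the largest level at which it is wrong. Then $|M_{ij}-Z^{2a}_{ij}|\le2\gamma a$ and $|Z_{ij}-Z^{2a}_{ij}|\le2\gamma(a+a/2+\cdots)\le4\gamma a$. Hence $|M_{ij}-\Pi(M)_{ij}|\le|M_{ij}-Z_{ij}|\le6\gamma a$. Summing over levels,
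\[
\E\|M-\Pi(M)\|^2\le\sum_a36\gamma^2a^2\cdot\frac{2\eps^2}{a^2}\le C\ell\eps^2.
\]

\emph{Size of $B$.} The level $B/2$ is not admissible. So $B/2<\sigma$, or $B/2<\eps$, or else $B/2\ge\eps$ and $\kappa(B/2)=B^2/(4\eps^2)$. Since $\kappa(\eps)=1$, each case gives $nB^2/\eps^2\le4N(\eps)$.
\end{proof}

\subsubsection{The decoding routine}

We condition on Step 1 and on the choice of $A$. The rows of $A$ inherit an $\eps$-flat partition into at most $r$ groups. The next lemma takes the place of an incoherence assumption.

\begin{lemma}\label{lem:dict}
Let $H$ consist of $D$ independent uniform draws from a nonempty set $R$ of rows of $A$. With probability at least $1-\eps^2$, the following holds for all matrices $\Hh$ of the same size. At least half of the rows $i\in R$ have a grid code $w$ with
\[
\|A_i-w^\top\Hh\|^2\le C\big(\eps^2+\ell\|\Hh-H\|^2\big).
\]
\end{lemma}

\begin{proof}
Replace each row of $R$ by $8r$ copies, and regard the draws as uniform over the copies. Cut the copies in each group into \emph{packets} of exactly $|R|$ copies, leaving fewer than $|R|$ copies over. Each packet has probability $1/(8r)$, and the leftover copies have total probability at most $1/8$.

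Take a packet $X$ and a set $U\subseteq[D]$ with $|U|\le q$. Say that $U$ \emph{covers} a copy in $X$ if the draws indexed by $U$ lie in $X$ and the approximant of the copy is a combination of their approximants with coefficients in $[-1,1]$. Condition on the draws indexed by $U$. If more than a quarter of $X$ is uncovered, the other draws all avoid the uncovered part with probability at most $(1-\frac1{32r})^{D-q}\le e^{-(\ell-q)/32}$. There are at most $8r(D+1)^q$ pairs $(X,U)$. So, with probability at least $1-\eps^2$, every $U$ that covers all the draws in a packet covers at least three quarters of that packet.

Such a set $U$ exists for every packet. Among the approximants drawn from the packet, take a basis of their span with the largest volume. By Cramer's rule, every drawn approximant has coefficients in $[-1,1]$ in this basis.

Now let $\Hh$ be arbitrary, and put $e_t=\|\Hh_t-H_t\|^2$. Since $\sum_te_t=\ell r\|\Hh-H\|^2$, at most $r$ draws have $e_t>\ell\|\Hh-H\|^2$. Discard the packets containing these draws. They have total probability at most $1/8$. The covered copies in the remaining packets have probability at least $1-\frac18-\frac18-\frac14=\frac12$, so at least half of the rows have such a copy. For such a row, round the coefficients toward zero to multiples of $\eps$. The resulting grid code satisfies $\|A_i-w^\top H\|_\infty\le(2q+1)\eps$ and $\|w^\top(\Hh-H)\|\le q\sqrt\ell\,\|\Hh-H\|$.
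\end{proof}

Write $\err_i(w)=\|\Pi(A_i)-\Pi(w^\top\Hh)\|^2$, with clipping at the positions of row $i$. Clipping is a contraction, so $\err_i(w)\le\|A_i-w^\top\Hh\|^2$. Both $\err_i$ and $\score_i$ are always at most $C$.

\begin{lemma}\label{lem:score}
Condition on everything before part (b) of a round, and fix $i\in R$. With probability at least $1-\eps^2$, all grid codes $w$ satisfy
\[
\err_i(w)\le C\big(\score_i(w)+\ell\eps^2\big),\qquad \score_i(w)\le C\big(\err_i(w)+\ell\eps^2\big).
\]
\end{lemma}

\begin{proof}
Let $p_w(t)$ be the fraction of columns at which $\Pi(A_i)$ and $\Pi(w^\top\Hh)$ differ by more than $t$. Every such difference $z$ lies in $[0,2\gamma B]$, and hence
\[
\sum_\theta\theta^2\mathbf 1[z>\theta]\le2z^2,\qquad z^2\le9\eps^2+36\sum_\theta\theta^2\mathbf 1[z>3\theta].
\]
For the second inequality, when $z>3\eps$, take the largest $\theta$ with $3\theta<z$. Averaging over columns gives
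\begin{equation}\label{eqn:levels}
\sum_\theta\theta^2p_w(\theta)\le2\,\err_i(w),\qquad \err_i(w)\le9\eps^2+36\sum_\theta\theta^2p_w(3\theta).
\end{equation}
There are at most $(5D/\eps)^q$ grid codes, at most $\ell$ values of $\theta$, and at most $C\ell/\eps^2$ drawn columns. By a union bound, two things hold with probability at least $1-\eps^2$. First, every $Y_{ij}$ measured for $\theta$ is within $\theta$ of $A_{ij}$, by Theorem~\ref{thm:scalar}(ii). Second, the conclusion of Theorem~\ref{thm:scalar}(i) holds with $u=\ell$ for all the events that define $p_w(\theta)$ and $p_w(3\theta)$.

By the first fact, a drawn column is counted in $\widehat p_{i,\theta}(w)$ if $z>3\theta$, and only if $z>\theta$. By the second,
\[
p_w(3\theta)\le2\widehat p_{i,\theta}(w)+8\eps^2/\theta^2,\qquad \widehat p_{i,\theta}(w)\le2p_w(\theta)+8\eps^2/\theta^2.
\]
Multiply by $\theta^2$, sum over $\theta$, and use (\ref{eqn:levels}).
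\end{proof}

\begin{lemma}\label{lem:decode}
$\textsc{Decode}$ calls $\textsc{Read}$ at most $\ell$ times and makes at most $C\ell^3N(\eps)$ other queries. Its output satisfies
\[
\E\|\Ah-\Pi(A)\|^2\le C\ell\eps^2+\frac{C\ell}{n}\sum_{\text{rounds}}|R|\;\E\|\Hh-H\|^2.
\]
\end{lemma}

\begin{proof}
The sizes $|R|$ are deterministic and sum to at most $2n$. In one round, an active row costs at most $\sum_\theta d_\theta(1+\ell\sigma^2/\theta^2)\le C\ell^3(B^2+\sigma^2)/\eps^2$ queries. The query bound follows from Lemma~\ref{lem:coarse}.

Fix a round. Let $R'$ be the set of removed rows, and let $\beta$ count the rows for which the conclusion of Lemma~\ref{lem:score} fails. Then $\E\beta\le\eps^2|R|$. On the event of Lemma~\ref{lem:dict}, let $S$ be the set of rows that it provides, with codes $w_i$. Since $|S|\ge|R'|$ and $R'$ has the smallest scores,
\[
\sum_{i\in R'}\score_i(\widehat w_i)\le\sum_{i\in S}\score_i(\widehat w_i)\le\sum_{i\in S}\score_i(w_i).
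\]
Applying Lemma~\ref{lem:score} at both ends, we obtain
\[
\sum_{i\in R'}\err_i(\widehat w_i)\le C\sum_{i\in S}\err_i(w_i)+C\ell\eps^2|R|+C\beta\le C\ell|R|\big(\eps^2+\|\Hh-H\|^2\big)+C\beta.
\]
The event of Lemma~\ref{lem:dict} fails with probability at most $\eps^2$, and then the left side is at most $C|R|$. Take expectations and sum over rounds. At most $\eps^2n$ rows are never removed, and each has squared error at most $\gamma^2$. Dividing by $n$ proves the claim.
\end{proof}

\subsubsection{Combining the steps}

In an inner call, $\E\|\Hh-H\|^2\le\eps^2$ by Theorem~\ref{thm:scalar}(ii). By Lemma~\ref{lem:decode}, the call estimates the requested columns of $\Pi(M)$ with mean squared error at most $C\ell\eps^2$. It makes at most $C\ell^3N(\eps)+\ell D^2(1+\sigma^2/\eps^2)\le C\ell^3N(\eps)$ queries.

Consider a round of the outer call. Let $\tau_j$ be the mean square of column $j$ of $M-\Pi(M)$. The rows of $H$ are columns of $M$ drawn uniformly from $R$. Given the past, therefore,
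\[
|R|\;\E\|\Hh-H\|^2\le C\ell\eps^2|R|+2\sum_{j\in R}\tau_j\le C\ell\eps^2|R|+2n\|M-\Pi(M)\|^2.
\]
Lemmas~\ref{lem:decode} and~\ref{lem:coarse} now give
\[
\E\|\Mh-M\|^2\le C\ell^2\eps^2+C\ell^2\,\E\|M-\Pi(M)\|^2\le C\ell^3\eps^2.
\]
There are at most $\ell$ inner calls, so the total number of queries is at most $C\ell^4N(\eps)$.

In Step 1, a code is found by trying all supports and solving a linear program in at most $q$ variables. In Step 2, all grid codes are tried. Both take at most $(r/\eps)^C$ operations per row or column in total. The matrices $L^a$, $Z$ and $\Mh$ are never formed in full. Any of their entries is computed from the stored rows, estimated columns and codes in $C\ell$ operations. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Call a matrix \emph{$a$-simple} if its entries lie in $[-a,a]$ and it has at most $K(a)$ distinct nonzero rows up to sign, and likewise for columns. For $a\le1$, such a matrix belongs to $\mathcal M(K)$. For $\delta\ge a$ use one group with zero approximants, and for $\delta<a$ use at most $K(a)\le K(\delta)$ groups of rank at most one. All our instances are simple.

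For (i) and (ii), it suffices to bound the average error over a random instance. We may fix the coins of the algorithm, and we write $m$ for its query budget. The symbols $\zeta$ denote independent uniform signs. If an entry equals $\zeta b$ and the answers do not depend on $\zeta$, its expected squared error is at least $b^2$.

\subsubsection{Part (i)}

It is enough to treat each of the terms $n\kappa(a)$, $\kappa(a)a^2/\eps^2$, $r^2(1+\sigma^2/\eps^2)$ and $n\sigma^2/\eps^2$ separately, for $a\in[\eps,1]$. The first two instances use no noise.

\paragraph{The term $n\kappa(a)$} Let $P=\min(\lfloor\kappa(a)\rfloor,n)$. Split the columns into $P$ known classes, each of size at least $n/(2P)$. Each row $i$ independently picks a uniform class. It equals $\zeta_i\eps\sqrt P$ on that class and zero elsewhere. Since $\eps\sqrt P\le a$, the matrix is $a$-simple.

Say that row $i$ is \emph{hit} if one of its nonzero entries is queried, and let $m_i$ be the number of queries to it. Until the hit, the run agrees with the run in which row $i$ is zero, and that run is independent of the class of row $i$. So a hit among the first $\lfloor P/4\rfloor$ queries to the row has probability at most $1/4$. By Markov's inequality, the row is hit with probability at most $1/4+4\E m_i/P$. If $m\le nP/16$, at least half of the rows are not hit, in expectation. Each of these has expected mean squared error at least $\eps^2/2$. Hence $\E\|\Mh-M\|^2\ge\eps^2/4$.

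\paragraph{The term $\kappa(a)a^2/\eps^2$} Let $P=\lfloor\kappa(a)\rfloor$ and $t=\eps/(2a\sqrt P)$, so that $Pt\le1/2$. Each row and each column independently receives each label $u\in[P]$ with probability $t$, and no label otherwise. \emph{Block $u$} consists of the entries whose row and column both have label $u$. The matrix equals $\zeta_ua$ on block $u$ and zero outside the blocks. It is $a$-simple.

Fix $u$. Condition on the rows and columns that carry the other labels, and on the other signs. Each remaining row and column has label $u$ independently, with probability $t'\le2t$. Let $Q$ be the set of queries made when block $u$ is replaced by zero. This set is now fixed. If the block avoids $Q$, the true run is the same, and its answers do not depend on $\zeta_u$. By counting pairs consisting of an arbitrary entry and an entry of $Q$, both in the block,
\[
\E\big[\,|\text{block }u|\cdot\mathbf 1[\text{block $u$ meets }Q]\,\big]\le m(t'+nt'^2)^2\le4m(1/n+2t)^2\,t^2n^2.
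\]
If $m\le\min(n^2,t^{-2})/72$, this is at most half of the unconditional mean size $t^2n^2$ of the block. Summing over $u$ gives $\E\|\Mh-M\|^2\ge Pa^2t^2/2=\eps^2/8$. Finally, $t^{-2}\ge2\kappa(a)a^2/\eps^2$.

\paragraph{The remaining terms} Divide the entries into $P$ known cells, each of size at least $n^2/(4P)$, and let $M=\zeta_u\eps$ on cell $u$. We use either a square grid with $P=\min(r,n)^2$, or the $P=n$ rows. Both matrices are $\eps$-simple. Without noise, $m\le P/2$ queries leave half of the cells unseen, so the error is at least $\eps^2/8$. This settles both terms when $\sigma<4\eps$.

If $\sigma\ge4\eps$, let each answer be $\pm\sigma/2$, independently and with the correct mean. This noise has level at most $\sigma$. The Kullback--Leibler divergence between the answers for the means $\eps$ and $-\eps$ is at most $22\eps^2/\sigma^2$. Let $m_u$ count the queries to cell $u$, and let $\Delta_u$ be the total variation distance between the laws of the run given $\zeta_u=1$ and given $\zeta_u=-1$. Convexity, the chain rule and Pinsker's inequality give
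\[
\Delta_u^2\le11(\eps^2/\sigma^2)\,\E[m_u\mid\zeta_u=1]\le22(\eps^2/\sigma^2)\,\E m_u.
\]
If $m\le P\sigma^2/(88\eps^2)$, the average of the $\Delta_u$ is at most $1/2$. Each entry of cell $u$ has expected squared error at least $\eps^2(1-\Delta_u)$. Hence $\E\|\Mh-M\|^2\ge\eps^2/8$.

\subsubsection{Parts (ii) and (iii)}

For (ii), mark each column independently with probability $\eps^2$. Let $M_{ij}=\zeta_i$ on marked columns and zero elsewhere. This matrix is $1$-simple. The query set $Q$ is fixed, and has $m_i$ entries in row $i$. Given that column $j$ is marked, $\zeta_i$ is observed with probability at most $\mathbf 1[(i,j)\in Q]+\eps^2m_i$. The average of this bound over $(i,j)$ is at most $m/n^2+\eps^2m/n$. So the error is at least $\eps^2/2$ when $m\le\min(n^2,n/\eps^2)/4$.

For (iii), let $P$ be the largest power of two not exceeding $\min(r,n)$. Take $\eps$ times a Hadamard matrix of order $P$, repeat each row and each column $\lfloor n/P\rfloor$ times, and pad with zeros. The result is $\eps$-simple. It has $\|M\|^2\ge\eps^2/4$, and its $P$ nonzero singular values are equal. A matrix of rank at most $\min(r,n)/4\le P/2$ therefore has squared error at least $\eps^2/8$.

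\subsubsection{Smooth instances}

Let $K(\delta)=\lceil\delta^{-k/s}\rceil$. An $a$-simple matrix $M$ has at most $3K(a)\le6a^{-k/s}$ distinct rows and distinct columns. Place that many disjoint cubes of side $h\asymp a^{1/s}$ in $[0,1]^k$. On cube $u$ let $\phi_u$ be a rescaled copy of one fixed smooth bump, supported inside the cube and equal to $1$ at its center. Put the rows and the columns of type $u$ at this center. If $m_{uv}$ is the entry for the types $u$ and $v$, set
\[
f(x,y)=c_1\sum_{u,v}m_{uv}\phi_u(x)\phi_v(y).
\]
The summands have disjoint supports, so $\|f\|_{C^s}=O(c_1ah^{-s})\le1$ for a small $c_1=c_1(s,k)\le1$. Hence $c_1M\in\mathcal H(s,k)$. Multiplying the answers by $c_1$ turns an algorithm for $\mathcal H(s,k)$ into one for our instances, with squared error larger by the factor $c_1^{-2}$. All three parts follow. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}

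Constants here depend on $s$ and $k$. Cut $[0,1]^k$ into equal cubes of side $h$, and group the rows by the cube that contains $x_i$. On each cube, $f(\cdot,y_j)$ is within $Ch^s$ of its Taylor polynomial of degree $\lceil s\rceil-1$. These polynomials lie in a space of dimension $q=\binom{k+\lceil s\rceil-1}{k}$, so the partition is $Ch^s$-flat. The same holds for columns. Thus $\mathcal H(s,k)\subseteq\mathcal M(K)$ with $K(\delta)=\lceil(C/\delta)^{1/s}\rceil^k$.

Consider any profile with $K(\delta)\asymp\delta^{-k/s}$. The functions $a^{-k/s}$ and $a^2/\eps^2$ cross at $a_*=\eps^{2s/(2s+k)}$, so $\sup_a\kappa(a)\asymp\eps^{-2k/(2s+k)}$. Up to constants, $\kappa(a)a^2/\eps^2$ increases on $[\eps,a_*]$ and is monotone on $[a_*,1]$. At $a_*$ it is $O(r^2)$, and at $1$ it is of order $\eps^{-2}$. Hence $N(\eps)\asymp N_{s,k}(\eps)$.

For the upper bound, apply Theorem~\ref{thm:upper} with $\eps/(C\ln^{3/2}(1/\eps))$ in place of $\eps$. For the lower bound, apply the smooth case of Theorem~\ref{thm:lower}(i) with $C\eps$ in place of $\eps$. \qed

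\subsection{Proof of Theorem~\ref{thm:passive}}

Constants now depend on $q$ and $\mu$. Let $\delta\in\{B,\eps\}$, write $K=K(\delta)$, and draw $\ell K$ rows $i_t$ independently and uniformly. Fix a group $G$, and let $u_i$, $i\in G$, be the rows of its orthonormal basis. Their squared Euclidean lengths are at most $\mu^2K/n$. By Theorems~\ref{thm:scalar} and~\ref{thm:matrix}, with probability at least $1-\eps^2$ every group receives at most $(2\mu+8)\ell$ draws and satisfies
\[
\lambda_{\min}\Big(\sum_{t:\,i_t\in G}u_{i_t}u_{i_t}^\top\Big)\ge\frac{\ell K}{2n}.
\]
Each $u_i$ is then a combination of the draws in its group, with coefficients whose squares sum to at most $2\mu^2/\ell$. By the Cauchy--Schwarz inequality, their absolute values sum to at most $\rho=\mu\sqrt{4\mu+16}$. A basic solution of the linear program that minimizes this sum has at most $q$ nonzero coefficients. Allow codes to have entries in $[-\rho,\rho]$, and set $\Lambda=q\rho+1$ and $\gamma=5\Lambda^2$. Then \emph{every} row has a code on the draws from its own group, with error at most $\Lambda\delta$ in each entry. The same holds for columns.

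In Step 1, use the single level $a=B$. Let $I$ and $J$ each consist of $\ell K(B)$ uniform draws. Compute the codes in (a), using zero when there is none, and put $Z=L^B$ without further queries. With probability at least $1-2\eps^2$, all rows pass (a) and (\ref{eqn:witness}) holds at every entry, so that $\Pi(M)=M$. Since $Z$ is bounded, $\E\|M-\Pi(M)\|^2\le C\eps^2$.

In $\textsc{Decode}$, perform one round and remove all rows. Lemma~\ref{lem:score} is unchanged. Round the codes at scale $\eps$ to grid codes $w_i$. Each draw is used by at most $\mu n/r$ of them, so with probability at least $1-\eps^2$,
\[
\frac1n\sum_i\err_i(w_i)\le C\eps^2+\frac Cr\sum_{t=1}^D\|\Hh_t-H_t\|^2=C\eps^2+C\ell\|\Hh-H\|^2.
\]
Since $\score_i(\widehat w_i)\le\score_i(w_i)$, Lemma~\ref{lem:score} gives $\E\|\Ah-\Pi(A)\|^2\le C\ell(\eps^2+\E\|\Hh-H\|^2)$. Applying this to the inner call and then to the outer call yields $\E\|\Mh-M\|^2\le C\ell^2\eps^2$.

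No query depends on an answer. Step 1 costs $2n\ell K(B)$ queries, the scores cost at most $C\ell^3nB^2/\eps^2$, and the block costs at most $D^2(1+\sigma^2/\eps^2)$. \qed

\medskip
Finally, we justify the remark after Theorem~\ref{thm:passive}. Let the points be drawn independently from densities bounded above and below, and let $n\ge C\ell r$. At both scales, Theorem~\ref{thm:scalar} shows that with high probability each cube contains of order $n/K(\delta)$ points. By Theorem~\ref{thm:matrix}, the Gram matrix of the monomials rescaled to the cube has smallest eigenvalue of the same order. These monomials are bounded, so an orthonormal basis of their span on the points has squared row lengths $O(K(\delta)/n)$. The same bound holds for every subspace of that span, and in particular for the column space of the approximants.

\end{document}
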